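\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Optimal Referral Programs on Unknown Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consumers can try a new product early, at a cost, or wait and learn its quality from a friend. We ask how well referral rewards can allocate this experimentation in the two-period model of Leduc, Jackson and Johari, when there is no mean-field approximation and the seller knows only a bound $\Delta$ on degrees. We compare the surplus lost in equilibrium with the least loss attainable given consumers' information, and take the worst ratio over networks, information structures and equilibria. Discounts and rewards based on referral counts have ratio at least $\Delta/2$. For posted menus with a fixed number $q$ of contracts, the optimal ratio is $(1+o(1))(q!\,\Delta/c)^{1/(2q+1)}$ as $\Delta\to\infty$, where $c\in(0,1]$ is the relative cost of trying early. For finite menus of unrestricted size it is $\ln\Delta+O(1)$. An explicit anonymous program, which rewards early adopters only for friends who buy later, attains both bounds. The matching lower bounds allow personalized contracts and payments that depend on the entire network.

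\medskip
\noindent{\bf Keywords}: Network Games, Social Learning, Referral Incentives, Robust Mechanism Design, Menu Size, Price of Anarchy.

\noindent{\bf JEL Codes}: D85, D82, C72, L12
\end{abstract}

\section{Introduction}

This paper asks whether a seller who cannot see a social network can nevertheless get the right people in it to try a new product. Trying is risky, and what one consumer learns is passed on to her friends. An efficient launch therefore has a few well-placed consumers experiment while everyone else waits. \citet{LJJ}, henceforth LJJ, showed that early-adoption discounts attract consumers with few friends, whereas referral rewards can attract consumers with many. On certain limiting degree distributions, referral rewards are both profit maximizing and efficient.

Their analysis uses a mean-field approximation, in which a consumer's position is summarized by her degree. On an actual network, friendships overlap. Two popular consumers may have the same friends, and then only one of them should experiment. Consumers may also know a good deal about the network and about each other that the seller does not. LJJ regard the resulting game as intractable. This leaves open whether referral rewards can substitute for knowledge of the network in general, and what form they should take.

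We answer these questions for a seller who wants a performance guarantee. She posts a menu of $q$ contracts for early adopters, knowing only that nobody has more than $\Delta$ friends. As in LJJ, there are two periods, consumers have identical values, and information travels one link. Surplus is lost on each experimenter, at a rate $c\in(0,1]$, and on each consumer who stays uninformed, at rate $1$. The \emph{guarantee} of a program is the worst ratio of the equilibrium loss to the least loss that the consumers could achieve by cooperating with the information they have. The worst case is over all networks, all information structures and all equilibria.

Discounts, together with any reward that depends only on the number of friends who buy later, cannot guarantee less than $\Delta/2$. Our main result is that, as $\Delta\to\infty$, the best possible guarantee is
\[
(1+o(1))\left(\frac{q!\,\Delta}{c}\right)^{\frac{1}{2q+1}}\ \text{ for each fixed } q,
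\qquad\text{and}\qquad
\ln\Delta+O(1)\ \text{ for unrestricted } q.
\]
One well-designed contract thus gives order $\Delta^{1/3}$, two give $\Delta^{1/5}$, and three give $\Delta^{1/7}$. About $\ln\Delta/\ln\ln\Delta$ contracts are necessary and sufficient to reach the logarithmic floor. At that point the program matches, to first order, the best guarantee available to a polynomial-time planner who sees the whole network and dictates who adopts, unless $\mathrm{P}=\mathrm{NP}$.

The program that achieves this has two features. The reward for a late buyer depends on who else could have informed him. And an early adopter can pay more up front for a contract that protects her rewards against such rivals. The menu therefore screens consumers on how much influence they have at stake. The program is anonymous and uses only the links between early adopters and late buyers, which are the data needed to pay the rewards in LJJ. Our lower bounds show that personalized prices, penalties, and payments based on the whole network cannot improve on it to first order, either for fixed $q$ or for unrestricted $q$. These bounds use environments in which consumers know their own friends, are uncertain about the rest of the network, and receive correlated signals.

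Our analysis connects three literatures. The first concerns referrals and local public goods. \citet{LSV} study nonlinear referral payments, and \citet{Neoh} study menus of referral contracts for participants with private recruiting capacity. Without rewards, our game is a best-shot public goods game \citep[see][]{BK}. For that game, \citet{DPR} give a dynamic procedure that reaches a best equilibrium in the limit of infinite time. \citet{BS} offer menus to agents on a network whose architecture is known to the planner.

The second is the design of payoffs in covering games \citep{Gairing,PM}. With one contract, our reward is a one-parameter version of Gairing's rule, and our upper bound is a smoothness argument in the spirit of \citet{Roughgarden}. That work on covering, like the budgeted participation model of \citet{Comp}, approximates the \emph{value} generated. A constant-factor guarantee on value allows a constant fraction of the population to experiment needlessly or stay uninformed, which is the inefficiency at issue here. For covering \emph{costs}, \citet{PVV} design complete-information games whose pure equilibria are within a factor $\Delta+1$ of optimal when applied to dominating sets. \citet{HR} obtain a factor $1+\ln(\Delta+1)$ with a distributed mechanism that uses many rounds of communication along the network. In our model each consumer makes one simultaneous choice.

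The third is informationally robust mechanism design \citep{BM,BD}. \citet{BD} bound optimal guarantees using linearly ordered actions and local deviations, and we borrow that outlook. Our lower bound also uses the interpretation of dual multipliers as Markov chains, due to \citet{HS} and \citet{Myerson}. The new step is to extract from \emph{any} program with $q$ contracts an ordered ladder with at most $q$ steps. This yields both the exponent and the constant for each fixed menu size.

Section \ref{sec:model} sets out the game and evaluates the policies of LJJ. Section \ref{sec:tier} introduces tiered referral programs. Section \ref{sec:opt} states the main theorem and its consequences for menu size and profit. Section \ref{sec:conc} concludes. Proofs are collected in the appendix.

\section{The Adoption Game on an Arbitrary Network}
\label{sec:model}

\subsection{Payoffs and Losses}

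A finite set $V$ of $n$ consumers is linked by a simple undirected graph $G$. We write $N(i)$ for the friends of $i$, and $N[S]$ for the set $S$ together with all friends of its members.

Values are as in LJJ. The quality $\theta\in\{H,L\}$ is high with probability $p\in(0,1)$. Using the product in period $t\in\{0,1\}$ is worth $A_t^H>0$ or $A_t^L<0$. An early adopter learns $\theta$ and stops using a bad product, so her expected value is $\bar A=p(A_0^H+A_1^H)+(1-p)A_0^L$. A consumer who waits learns $\theta$ if and only if a friend adopts early. Production is costless. The seller shares the prior $p$, as in LJJ's variant with an uninformed monopolist.

\begin{assumption}
\label{as:values}
$pA_1^H+(1-p)A_1^L<0$ and $0\le \bar A<pA_1^H$.
\end{assumption}

These are the two assumptions of LJJ, with the addition of $\bar A\ge0$. We normalize $pA_1^H=1$ and call $c=1-\bar A\in(0,1]$ the cost of experimentation. It is held fixed throughout.

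At any second-period price $P_1\in[0,A_1^H)$, a consumer who has waited buys if and only if he has learned that $\theta=H$. If $S$ is the set of early adopters, expected total surplus is then $n-\Loss(G,S)$, where
\[
\Loss(G,S)=c\,|S|+|V\setminus N[S]|.
\]
We call $\Loss$ the \emph{loss}. It is the cost of the experiments plus the surplus forgone on the uninformed.

\subsection{Programs and Guarantees}

\begin{definition}[Program]
A \emph{program with at most $q$ contracts} specifies, for each set $V$ of consumers, a price $P_1\in[0,A_1^H)$, an action set $\{0,1,\dots,q_i\}$ with $q_i\le q$ for each consumer $i$, and transfers. Action $0$ is to wait. Every other action is a contract under which the consumer adopts early. Transfers are arbitrary real functions of $G$, $\theta$ and the action profile $a$, and are settled after period $1$.
\end{definition}

Consumers choose their actions simultaneously. We write $S(a)=\{i:a_i\ge1\}$, and $u_i(G,a)$ for $i$'s payoff in expectation over $\theta$. Late purchases are determined by $(G,a,\theta)$, so the transfers can include referral rewards as well as first-period prices. The substantive restriction is that contracts are \emph{posted}: a consumer who takes one adopts, whatever the others choose.

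An \emph{environment} is a set $V$ and a finitely supported joint distribution of the network $G$ and private signals $(\tau_i)_{i\in V}$, independent of $\theta$. The distribution is common knowledge among consumers. The signal $\tau_i$ reveals $N(i)$ and is otherwise arbitrary. An \emph{equilibrium} is a Bayes--Nash equilibrium, possibly mixed, of the game with payoffs $u_i$. One exists because the game is finite.

A \emph{plan} tells each consumer, as a function of her own signal, whether to adopt early. Let $\Loss^*$ be the least expected loss of any plan, with incentives ignored. When the network is commonly known, $\Loss^*$ is the loss of a planner who sees it and selects the early adopters.

\begin{definition}[Guarantee]
Given $\Delta\ge1$, the \emph{guarantee} of a program is the supremum of $\E\,\Loss(G,S(a))/\Loss^*$ over all environments in which every degree is at most $\Delta$, and over all equilibria. We denote by $\rho_q(\Delta)$ the infimum of the guarantee over programs with at most $q$ contracts.
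\end{definition}

An early adopter informs at most $\Delta$ others, so
\begin{equation}
\label{eq:floor}
\Loss^*\ge \frac{cn}{\Delta+1}.
\end{equation}
Inducing everybody to adopt early therefore guarantees $\Delta+1$. The familiar instruments improve on this by at most a factor of about two.

\begin{proposition}[Discounts and referral counts]
\label{pr:count}
Suppose that all early adopters pay the same price and receive a reward given by a common function of the number of their friends who buy late. Then the guarantee is at least $\Delta/2$, even if attention is restricted to commonly known networks and pure equilibria.
\end{proposition}

This class contains the policies $(P_0,P_1,\eta)$ of LJJ and their capped and nonlinear variants. A referral count does not distinguish the center of a star, who is indispensable, from one of many consumers who all inform the same people.

\section{Tiered Referral Programs}
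\label{sec:tier}

\subsection{The Reward Rule}

Fix $\lambda\ge1$. Consider a late buyer, and let $y$ be the vector of actions chosen by his friends. Write $|y|$ for the sum of its entries and $\ee_i$ for the $i$th unit vector. Set $\varphi_i(y)=0$ if $y_i=0$. For $y_i\ge1$, define by induction on $|y|$
\begin{equation}
\label{eq:phi}
\varphi_i(y)=\frac1\lambda\max\Big\{0,\ \one\{y=\ee_i\}+\sum_{k\ne i}\varphi_k(y-\ee_i)-e^{-\lambda}\Big\}.
\end{equation}
Friend $i$'s \emph{credit} for this buyer is $R_i(y)=\sum_{s=1}^{y_i}\varphi_i(s,y_{-i})$. Thus $\varphi_i(y)$ is the credit she gains from her last step up the menu. It is roughly $1/\lambda$ times what her rivals gained from their last steps before she took hers.

\begin{definition}[Tiered referral program]
The \emph{tiered program} with parameters $q\ge1$, $\lambda\ge1$ and $\sigma\in(0,1]$ offers every consumer the contracts $t=1,\dots,q$. Contract $t$ costs $\bar A+\sigma ct$. The second-period price is $P_1=A_1^H-\sigma c/(\lambda p)$. For each friend who buys late, early adopter $i$ receives $\sigma R_i(y)/p$, where $y$ lists the actions of that buyer's friends.
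\end{definition}

The parameter $\sigma$ multiplies all consumer payoffs and has no effect on the equilibria. With one contract, each of a buyer's $k$ early-adopting friends gets credit
\begin{equation}
\label{eq:f}
f(k)=\int_0^1 s^{k-1}e^{-\lambda s}\,ds ,
\end{equation}
which is close to $(k-1)!/\lambda^k$ for fixed $k$ and large $\lambda$.\footnote{For $\lambda=1$ this is proportional to the rule of \citet{Gairing}. Its recursion, equation \eqref{eq:stein} below, is the Stein equation for the Poisson distribution \citep{Chen}.} A second referrer thus cuts the reward by far more than half. Table \ref{tab:two} illustrates the rule with two contracts. The more expensive contract adds nothing for an uncontested buyer. Its role is to displace rivals.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & No rival & One rival, contract 1 & One rival, contract 2\\ \hline
Contract 1 & $\lambda^{-1}$ & $\lambda^{-2}$ & $0$\\ \hline
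Contract 2 & $\lambda^{-1}$ & $\lambda^{-2}+\lambda^{-3}$ & $\lambda^{-4}$\\ \hline
\end{tabular}
\caption{Credit for a Late Buyer, up to Terms of Order $e^{-\lambda}$}
\label{tab:two}
\end{table}

\subsection{Equilibrium Losses}

Define
\[
M=\begin{cases}\min\{e^{2q},\,(e\lambda)^{q^2/\lambda}\}&\text{if }2q<\lambda,\\ 0&\text{if }2q\ge\lambda,\end{cases}
\qquad
\delta=\max\big\{(\lambda+1)e^{-\lambda},\ M\,q!\,\lambda^{-2q}\big\}.
\]
For fixed $q$, we have $M\to1$ as $\lambda\to\infty$.

\begin{theorem}[Performance of tiered programs]
\label{th:upper}
In every environment, every equilibrium of the tiered program has the following properties.
\begin{itemize}
\item[(i)] $\E\,\Loss\le(\lambda+2+1/c)\,\Loss^*+n\delta$.
\item[(ii)] If all degrees are at most $\Delta$, $\lambda\ge\ln(\Delta/c)$ and $\lambda^{2q+1}\ge M\,q!\,\Delta/c$, then
$\E\,\Loss\le(\lambda+3+1/c)\,\Loss^*$.
\end{itemize}
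\end{theorem}

The proof does not require solving for an equilibrium. It uses only that consumers who adopt in the best plan do not gain by moving one contract up, and that the others do not gain by moving one contract down. By \eqref{eq:phi}, any rewards that keep superfluous adopters in the market give an efficient adopter a reason, $1/\lambda$ times as strong, to move up. This limits the superfluous adopters to about $\lambda$ per efficient one.

The argument stops when the efficient adopter holds the top contract. By then her rivals' marginal credits total at most about $q!\lambda^{-2q}$ per buyer, which can sustain about $\Delta q!\lambda^{-2q}/c$ of them. Equating this number with $\lambda$ gives the rate in the introduction.

Part (i) needs no bound on degrees. It shows that the per capita loss can be made small in all equilibria whenever some plan makes it small.

\begin{corollary}[Approximate efficiency]
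\label{co:eff}
Let $\epsilon\in(0,1/e]$. For each fixed $q$, the tiered program with $\lambda=\epsilon^{-1/(2q+1)}$ has per capita loss $O(\epsilon^{2q/(2q+1)})$ in all equilibria of all environments with $\Loss^*\le\epsilon n$. With $\lambda=\ln(1/\epsilon)$ and $q\ge\lambda/2$, the bound is $O(\epsilon\ln(1/\epsilon))$.
\end{corollary}

LJJ's limiting efficiency result for star-like degree distributions thus has a counterpart on every sequence of networks where efficiency is feasible. A single contract suffices for it.

\section{Optimal Programs}
\label{sec:opt}

\subsection{The Optimal Guarantee}

We now compare tiered programs with all other programs. Let
\[
x_q=\left(\frac{q!\,\Delta}{c}\right)^{1/(2q+1)},\qquad \ell=\ln(\Delta/c).
\]

\begin{theorem}[Optimal guarantee]
\label{th:main}
Fix $c\in(0,1]$.
\begin{itemize}
\item[(i)] For each fixed $q\ge1$, \ $\lim_{\Delta\to\infty}\rho_q(\Delta)/x_q=1$.
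\end{itemize}
Moreover, there is $\Delta_0$, depending only on $c$, such that for all $\Delta\ge\Delta_0$:
\begin{itemize}
\item[(ii)] if $1\le q\le\ell$, then \ $\max\{x_q/8,\ \ell\}\le\rho_q(\Delta)\le\max\{e\,x_q,\ \ell\}+3+1/c$;
\item[(iii)] if $q\ge\ell/2$, then \ $\ell\le\rho_q(\Delta)\le\ell+3+1/c$.
\end{itemize}
All the upper bounds are achieved by tiered programs.
\end{theorem}

Part (i) gives the sharp asymptotics for each menu size. Part (iii) determines the guarantee of large menus up to an additive constant. Part (ii) covers the range in between up to a constant factor.

The lower bounds have to cover programs whose contracts come in no natural order. By duality, any guarantee has a proof of the same kind as that of Theorem \ref{th:upper}. The proof specifies one pattern of deviations for a consumer whom the plan designates as an adopter, and another for a consumer whom it does not. Each pattern is a Markov chain on her actions. The stationary weights of a mixture of the two chains are polynomials of degree at most $q$ in the mixing ratio, with nonnegative coefficients. These coefficients form a ladder of distributions over actions, on which designated consumers move up and the others move down. Hence every program contains tiers, and at most $q$ of them.

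We then consider $q+1$ hubs who are linked to everyone. One hub climbs the whole ladder, and each of her steps is answered by the entry of a new rival. This takes $2q$ moves, which explains the exponent. The rivals can enter in any order, which explains the factor $q!$.

\subsection{Menu Size and the Value of Network Data}

\begin{corollary}[Critical menu size]
\label{co:size}
Fix $\kappa>0$ and let $q=\lceil\kappa\ln\Delta/\ln\ln\Delta\rceil$. As $\Delta\to\infty$, we have $\rho_q(\Delta)=\ln\Delta+O(1)$ if $\kappa>1$, and $\rho_q(\Delta)/\ln\Delta\to\infty$ if $\kappa<1$.
\end{corollary}

To interpret the logarithmic floor, consider a planner who is handed the network. Since $c\le1$, adding the uninformed consumers to $S$ gives a dominating set of size at most $\Loss(G,S)/c$. Minimizing the loss is therefore the minimum dominating set problem. \citet{CC} show that, for an absolute constant $C$ and all large $\Delta$, it is NP-hard to approximate that problem within $\ln\Delta-C\ln\ln\Delta$ on graphs of maximum degree $\Delta$. So when consumers know the network and play an equilibrium, a seller who posts a tiered program does as well in the worst case, to first order, as any polynomial-time planner with complete data, unless $\mathrm P=\mathrm{NP}$.

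\subsection{Profit Maximization}

Call a program \emph{voluntary} if waiting never gives a negative payoff. Tiered programs are voluntary. In any equilibrium of a voluntary program, the seller's expected profit $\Pi$ is at most $\Pi^*=n-\Loss^*$, even if the program is tailored to the environment. If quality were revealed to everyone at no cost before period $1$, she could earn arbitrarily close to $n$. Thus $n-\Pi$ is what the need for experimentation costs her.

\begin{corollary}[Profit]
\label{co:profit}
The bounds (i)--(iii) of Theorem \ref{th:main} continue to hold if programs are required to be voluntary and the ratio $\E\,\Loss/\Loss^*$ is replaced by $(n-\Pi)/(n-\Pi^*)$. The upper bounds are approached by tiered programs as $\sigma\to0$.
\end{corollary}

Because consumers have identical values, small rents suffice to steer them. A monopolist and a social planner can therefore use the same program.

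\section{Conclusion}
\label{sec:conc}

Referral rewards can substitute for knowledge of the network well beyond the mean-field setting, provided that they account for overlap among referrers. Rewards based on referral counts leave a worst-case loss ratio that is linear in the maximum degree. Accounting for rival referrers reduces it to a cube root. Letting early adopters choose among tiers reduces it further, down to a logarithm. No posted program improves on these rates.

The results concern the worst equilibrium and the worst information structure. We have not determined the optimal guarantee when the network is known to be common knowledge among consumers, or when the seller can ration early access after collecting applications. Privately known costs of experimentation, and launches in which consumers can experiment at many dates, are also natural next steps.

\section{Appendix}

\subsection{Proof of Proposition \ref{pr:count}}

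Let $g(m)$ be the expected payoff of an early adopter with $m$ waiting friends. A waiting consumer gets $s=p(A_1^H-P_1)$ if a friend adopts early, and $0$ otherwise.

If $g(0)\ge s$, then on the complete graph with $\Delta+1$ nodes it is an equilibrium for all to adopt early. The loss is $c(\Delta+1)$, while $\Loss^*\le c$.

If $g(0)<s$ and $g(\Delta)\ge0$, take the complete bipartite graph with $\Delta$ nodes on each side. It is an equilibrium for one side to adopt and the other to wait. The loss is $c\Delta$, while $\Loss^*\le2c$.

If $g(0)<s$ and $g(\Delta)<0$, take the star with $\Delta$ leaves, where $\Loss^*\le c$. If $g(1)\le0$, it is an equilibrium for nobody to adopt, with loss $\Delta+1$. If $g(1)>0$, it is an equilibrium for exactly the leaves to adopt, with loss $c\Delta$. \qed

\subsection{Upper Bounds}

\begin{lemma}
\label{le:phi}
For every vector $y$ of nonnegative integers, $\one\{y=0\}+\sum_i\varphi_i(y)\le1$. If $y_o=q$ for some $o$, then $\sum_{i\ne o}\varphi_i(y)\le\delta$.
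\end{lemma}

\begin{proof}
The case $y=0$ is immediate, so let $K=|y|\ge1$. Integration by parts in \eqref{eq:f} gives
\begin{equation}
\label{eq:stein}
\lambda f(1)=1-e^{-\lambda},\qquad \lambda f(k+1)=kf(k)-e^{-\lambda}\quad(k\ge1).
\end{equation}
A vector with sum $k$ has at most $k$ positive entries. Hence \eqref{eq:phi}, \eqref{eq:stein} and induction give $\varphi_i(y)\le f(K)$, and so $\sum_i\varphi_i(y)\le Kf(K)$. Now $kf(k)$ is the expectation of $e^{-\lambda W}$, where $W$ is the maximum of $k$ independent uniform variables on $[0,1]$. It is therefore at most $1$ and decreasing in $k$. This proves the first claim.

Suppose now that $y_o=q$.

\emph{Case 1: $K\ge\lambda$.} By \eqref{eq:stein} and monotonicity, $Kf(K)\le e^{-\lambda}+\frac{\lambda}{K+1}Kf(K)$. Thus
\[
Kf(K)\le \frac{K+1}{K+1-\lambda}\,e^{-\lambda}\le(\lambda+1)e^{-\lambda}\le\delta .
\]

\emph{Case 2: $K<\lambda$.} Let $w_i(y)$ be the number of words that contain each letter $k$ exactly $y_k$ times, have no two equal adjacent letters, and end in $i$. For $y_i\ge1$, deleting the last letter shows that
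\[
w_i(y)=\one\{y=\ee_i\}+\sum_{k\ne i}w_k(y-\ee_i).
\]
Comparison with \eqref{eq:phi} gives $\varphi_i(y)\le\lambda^{-K}w_i(y)$ by induction.

In such a word that does not end in $o$, every $o$ is followed by a different letter. There are no such words if $K<2q$, and the claim then holds. Otherwise write $K=2q+m$, and note that $2q<\lambda$. The word is determined by the order of its $q+m$ other letters and by the choice of the $q$ among them that are preceded by $o$. Hence
\[
\sum_{i\ne o}\varphi_i(y)\le\frac{(q+m)!}{\lambda^{2q+m}}\binom{q+m}{q}
=\frac{q!}{\lambda^{2q}}\prod_{s=1}^m\frac{(q+s)^2}{s\lambda}
\le\frac{q!}{\lambda^{2q}}\prod_{1\le s\le\lambda}\Big(1+\frac{q^2}{s\lambda}\Big).
\]
The last step uses $(q+s)^2/s=q^2/s+2q+s$ and $2q+s<\lambda$ for $s\le m$. Since $\ln(1+x)\le x$, the logarithm of the last product is at most $(q^2/\lambda)(1+\ln\lambda)$. Since $\ln(1+x)\le\sqrt x$ and $\sum_{s\le\lambda}s^{-1/2}\le2\sqrt\lambda$, it is also at most $2q$. So the product is at most $M$.
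\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{Step 1: Gains from one-step deviations.} Fix $G$ and $a$. Write $S=S(a)$ and $y^j=(a_i)_{i\in N(j)}$. Rewards are paid only if $\theta=H$, so
\begin{equation}
\label{eq:u}
\frac{u_i(G,a)}{\sigma}=\frac c\lambda\,\one\{a_i=0,\ y^i\ne0\}-c\,a_i+\sum_{j\in N(i)\setminus S}R_i(y^j).
\end{equation}
Let $g_i^+$ and $g_i^-$ be the changes in \eqref{eq:u} when $i$ raises or lowers her action by one. Then
\begin{align*}
g_i^+&\ge\sum_{j\in N(i)\setminus S}\varphi_i(y^j+\ee_i)-c-\frac c\lambda &&\text{if }a_i<q,\\
g_i^-&\ge c-\sum_{j\in N(i)\setminus S}\varphi_i(y^j)&&\text{if }a_i\ge1.
\end{align*}
Let $O$ be the random set of consumers whom an optimal plan tells to adopt. Put $O_1=\{o\in O:a_o<q\}$, $O_2=O\setminus O_1$, and
\[
Z=\lambda\sum_{o\in O_1}g_o^++\sum_{i\in S\setminus O}g_i^- .
\]
Whether a consumer belongs to $O_1$, or to $S\setminus O$, depends only on her own signal and her own action. Each deviation in $Z$ is therefore available to her, and $\E Z\le0$ in equilibrium.

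\emph{Step 2: A pointwise bound.} We have $\Loss(G,S)\le c|O|+c|S\setminus O|+\sum_{j\notin S}\one\{y^j=0\}$. Collecting the terms of $Z$ by waiting consumer gives
\[
\Loss(G,S)-Z\le c|O|+(\lambda+1)c|O_1|+\sum_{j\notin S}r_j,
\]
where
\[
r_j=\one\{y^j=0\}+\sum_{i\in N(j)\setminus O}\varphi_i(y^j)-\lambda\sum_{o\in N(j)\cap O_1}\varphi_o(y^j+\ee_o).
\]
All values of $\varphi$ are nonnegative. If $j$ has a friend $o\in O_1$, then \eqref{eq:phi} applied to $y^j+\ee_o$ gives $r_j\le e^{-\lambda}$. If $j$ has a friend in $O_2$, then $r_j\le\delta$ by Lemma \ref{le:phi}. The same lemma gives $r_j\le1$ in all cases, and at most $|O|+|V\setminus N[O]|$ consumers have no friend in $O$.

\emph{Step 3: Completing the proof.} Since $e^{-\lambda}\le\delta$, Step 2 yields
\[
\Loss(G,S)-Z\le\big((\lambda+2)c+1\big)|O|+|V\setminus N[O]|+n\delta\le(\lambda+2+1/c)\Loss(G,O)+n\delta .
\]
Taking expectations proves (i).

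Under the hypotheses of (ii), $\Delta e^{-\lambda}\le c$ and $\Delta\delta\le(\lambda+1)c$. The friends of $O_1$ then contribute at most $c|O_1|$ to $\sum_j r_j$, and the remaining friends of $O_2$ at most $(\lambda+1)c|O_2|$. Hence
\[
\Loss(G,S)-Z\le\big((\lambda+3)c+1\big)|O|+|V\setminus N[O]|\le(\lambda+3+1/c)\Loss(G,O).
\]
Taking expectations proves (ii).
\end{proof}

\subsection{Lower Bounds}

Throughout this subsection, fix a program with at most $q$ contracts whose guarantee is at most $\rho<\infty$. Fix a set $V$ of $n=\Delta+1$ consumers, so that every graph on $V$ satisfies the degree bound. Put
\[
\varepsilon=\frac{\ln(n/c)}{n},\qquad \xi=8\rho\varepsilon,
\]
and let $\Delta$ be large enough that $1/n\le\varepsilon\le1/2$.

A \emph{generator} is a square matrix $Q$ with nonnegative off-diagonal entries and zero row sums. Every generator has a stationary distribution, that is, a probability row vector $\mu$ with $\mu Q=0$. For a nonnegative row vector $\alpha$ indexed by a consumer's actions, $|\alpha|$ is its total mass and $\ad(\alpha)=|\alpha|-\alpha(0)$ is its mass on early adoption.

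\begin{lemma}[Duality]
\label{le:dual}
There are generators $Q_i^{F,z}$ on $i$'s actions, for $i\in V$, $F\subseteq V\setminus\{i\}$ and $z\in\{0,1\}$, such that for every graph $G$, set $O\subseteq V$ and profile $a$,
\begin{equation}
\label{eq:dual}
\Loss(G,S(a))-\rho\,\Loss(G,O)\le\sum_{i\in V}\sum_t Q_i^{N(i),z_i}(a_i,t)\,u_i(G,t,a_{-i}),
\end{equation}
where $z_i=\one\{i\in O\}$.
\end{lemma}

\begin{proof}
Let $\nu$ be a nonnegative measure on the finite set of triples $(G,O,a)$. Suppose that for all $i,F,z$ and all actions $s\ne t$,
\begin{equation}
\label{eq:obey}
\sum_{(G,O,a):\ N(i)=F,\ z_i=z,\ a_i=s}\nu(G,O,a)\big[u_i(G,t,a_{-i})-u_i(G,a)\big]\le0 .
\end{equation}
If $\nu\ne0$, normalize it and give consumer $i$ the signal $(N(i),z_i,a_i)$. This is an environment. By \eqref{eq:obey}, playing $a_i$ is an equilibrium. Adopting if and only if $z_i=1$ is a plan. The guarantee therefore implies
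\[
\sum_{(G,O,a)}\nu(G,O,a)\big[\Loss(G,S(a))-\rho\Loss(G,O)\big]\le0 .
\]
By Farkas' lemma, there are multipliers $Q_i^{F,z}(s,t)\ge0$ for the constraints \eqref{eq:obey} such that the left side of \eqref{eq:dual} is at most
\[
\sum_i\sum_{t\ne a_i}Q_i^{N(i),z_i}(a_i,t)\big[u_i(G,t,a_{-i})-u_i(G,a)\big].
\]
Choose the diagonal entries so that rows sum to zero.
\end{proof}

Write $U_i=Q_i^{V\setminus\{i\},1}$ and $D_i=Q_i^{V\setminus\{i\},0}$ for the generators that apply when $i$ is a \emph{hub}, meaning that she is linked to everyone. A pair $(\alpha,\beta)$ of nonnegative row vectors is \emph{balanced for $i$} if $\alpha U_i+\beta D_i=0$.

Suppose that $i$ is a hub in a fixed graph and that $(z_i,a_i)$ is independent of $a_{-i}$, with $\Pr(z_i=1,a_i=s)=\alpha(s)$ and $\Pr(z_i=0,a_i=s)=\beta(s)$. If $(\alpha,\beta)$ is balanced, then $i$'s term in \eqref{eq:dual} has expectation zero.

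Call $i$ \emph{regular} if every pair balanced for $i$ satisfies
\begin{equation}
\label{eq:regular}
\ad(\alpha+\beta)\le\rho|\alpha|+\xi\big(|\alpha|+|\beta|\big).
\end{equation}

\begin{lemma}[Complete networks]
\label{le:regular}
At least $n/2$ consumers are regular.
\end{lemma}

\begin{proof}
Suppose not. For each irregular $i$, choose a balanced pair $(\alpha_i,\beta_i)$ of total mass one that violates \eqref{eq:regular}. For each regular $i$, take $\alpha_i=0$ and $\beta_i$ stationary for $D_i$. Then
\begin{equation}
\label{eq:viol}
\sum_i\big[\ad(\alpha_i+\beta_i)-\rho|\alpha_i|\big]>\xi n/2=4\rho\varepsilon n .
\end{equation}
Let $\omega_i$ be stationary for $U_i$. The pair $\big((1-\varepsilon)\alpha_i+\varepsilon\omega_i,\ (1-\varepsilon)\beta_i\big)$ is balanced and has mass one. On the complete graph, draw the $(z_i,a_i)$ independently from these pairs. The right side of \eqref{eq:dual} has expectation zero, and $O$ is empty with probability at most $(1-\varepsilon)^n$. Therefore
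\[
c(1-\varepsilon)\sum_i\ad(\alpha_i+\beta_i)\le\rho\Big[c(1-\varepsilon)\sum_i|\alpha_i|+c\varepsilon n+n(1-\varepsilon)^n\Big].
\]
Now $n(1-\varepsilon)^n\le ne^{-\varepsilon n}=c\le c\varepsilon n$. So the left side of \eqref{eq:viol} is at most $2\rho\varepsilon n/(1-\varepsilon)\le4\rho\varepsilon n$, a contradiction.
\end{proof}

For a nonempty proper subset $C\subset V$, let $G_C$ be the graph in which the members of $C$ are hubs and there are no other links. Consider a nonnegative measure on pairs $(o,a_C)$, where $o\in C$ and $a_C$ lists the actions of the members of $C$. Call it \emph{neutral} if, with $G=G_C$ and $O=\{o\}$, the term of each $i\in C$ in \eqref{eq:dual} integrates to zero for every fixed choice of actions outside $C$.

\begin{lemma}[Core--periphery networks]
\label{le:core}
Under a neutral probability measure, let $X$ be the expected number of members of $C$ who adopt early, and let $P$ be the probability that none does. Then
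\[
cX+(n-|C|-\rho)P\le c\rho .
\]
\end{lemma}

\begin{proof}
Let each $j\notin C$ independently draw an action from a stationary distribution of $Q_j^{C,0}$. Every term on the right side of \eqref{eq:dual} then has expectation zero, and $\Loss(G_C,\{o\})=c$. Let $Y$ be the expected number of early adopters outside $C$. When no member of $C$ adopts, every waiting consumer outside $C$ is uninformed. Thus $cX+cY+(n-|C|-Y)P\le c\rho$. All three terms are nonnegative, so $Y\le\rho$, and the claim follows.
\end{proof}

\begin{lemma}[Logarithmic floor]
\label{le:log}
For all $\Delta$ above a threshold that depends only on $c$, no program with finitely many contracts has guarantee at most $\ell$.
\end{lemma}

\begin{proof}
Suppose one does, and take $\rho=\ell$. Let $C$ consist of $h=\lfloor n/2\rfloor$ regular consumers. For $i\in C$, let $\mu_i$ be stationary for $\frac1hU_i+(1-\frac1h)D_i$. Draw $o$ uniformly from $C$ and each $a_i$ from $\mu_i$, all independently. The pair $(\frac1h\mu_i,(1-\frac1h)\mu_i)$ is balanced, so this measure is neutral.

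By \eqref{eq:regular}, $\ad(\mu_i)\le\rho/h+\xi=O(\ell^2/n)$, and so $\sum_{i\in C}\ad(\mu_i)^2\to0$. Since $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$, we get $P\ge(1-o(1))e^{-X}$. Lemma \ref{le:core} and the inequality $X+Be^{-X}\ge1+\ln B$, valid for $B>0$, give
\[
\ell\ge X+(1-o(1))\frac{n}{2c}\,e^{-X}\ge\ell+1-\ln2-o(1).
\]
The error terms depend only on $\Delta$ and $c$. This is a contradiction for large $\Delta$.
\end{proof}

The next lemma is where the number of contracts enters. We use the Markov chain tree theorem \citep[see][]{AT} in the following form. Let $Q$ be an irreducible generator on a finite set. Let $\pi(s)$ be the sum, over all spanning trees directed toward $s$, of the product of the entries of $Q$ along the edges of the tree. Then $\pi$ is positive and $\pi Q=0$.

\begin{lemma}[Ladder]
\label{le:ladder}
Let $U$ and $D$ be generators on a set with at most $q+1$ elements. There are an integer $0\le r\le q$ and nonzero nonnegative row vectors $\pi_0,\dots,\pi_r$ such that
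\[
\pi_0D=0,\qquad \pi_{t-1}U+\pi_tD=0\quad(1\le t\le r),\qquad \pi_rU=0 .
\]
\end{lemma}

\begin{proof}
Take a closed communicating class of $U+D$. It is closed for both $U$ and $D$, and $\zeta U+D$ is irreducible on it for every $\zeta>0$. Apply the tree theorem on this class and extend the resulting vector by zero. Each tree has at most $q$ edges. We thus obtain a nonzero vector polynomial $\sum_{t=0}^q\zeta^t\pi_t$, with nonnegative coefficients, such that
\[
\Big(\sum_t\zeta^t\pi_t\Big)(\zeta U+D)=0\qquad\text{for all }\zeta>0 .
\]
Comparing coefficients gives $\pi_{t-1}U+\pi_tD=0$ for $0\le t\le q+1$, where $\pi_{-1}=\pi_{q+1}=0$. Take a maximal run of consecutive nonzero coefficients and renumber it from $0$.
\end{proof}

\begin{lemma}[Competing hubs]
\label{le:hubs}
Suppose that $q+1\le n/2$, $\Lambda>q$ and $\rho/\Lambda+2\xi<1$. Then for some $m\in\{0,\dots,q\}$,
\begin{equation}
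\label{eq:key}
m!\,v^{m+1}\Big(1-\frac q\Lambda\Big)(\Delta-q-\rho)\le c\rho\Lambda^{2m},
\end{equation}
where $v=1-\xi$ if $m=q$, and $v=1-\rho/\Lambda-2\xi$ if $m<q$.
\end{lemma}

\begin{proof}
We may assume $\Delta-q-\rho>0$, since otherwise there is nothing to prove.

\emph{Step 1: Centering the ladders.} For each regular $i$, apply Lemma \ref{le:ladder} to $(U_i,D_i)$, and choose an index $k_i$ that maximizes $|\pi_t|\Lambda^{-t}$. Rescale the ladder so that this vector has mass one, and shift the indices so that it has index $0$. We obtain vectors $\pi^i_t$ for $-k_i\le t\le m_i$, with $k_i,m_i\ge0$ and $k_i+m_i\le q$, such that $|\pi^i_0|=1$, $|\pi^i_t|\le\Lambda^t$, and
\begin{equation}
\label{eq:ladder}
\pi^i_{-k_i}D_i=0,\qquad \pi^i_{t-1}U_i+\pi^i_tD_i=0\quad(-k_i<t\le m_i),\qquad \pi^i_{m_i}U_i=0 .
\end{equation}
If $k_i=0$, the pair $(0,\pi^i_0)$ is balanced, and \eqref{eq:regular} gives $\ad(\pi_0^i)\le\xi$. If $k_i\ge1$, the pair $(\pi^i_{-1},\pi^i_0)$ is balanced, and \eqref{eq:regular} gives $\ad(\pi^i_0)\le\rho/\Lambda+2\xi$.

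Let $m$ be the smallest $m_i$ among regular consumers. If $m=q$, then every $k_i$ is zero. In all cases, therefore, $\pi_0^i(0)\ge v$ for every regular $i$.

\emph{Step 2: The measure.} Choose a regular consumer with $m_i=m$ and label her $0$. By Lemma \ref{le:regular} we can choose $m$ other regular consumers, labeled $1,\dots,m$. Let $C=\{0,\dots,m\}$ and $y^*=(m,1,\dots,1)$, so that $y^*_i\le m_i$ for all $i\in C$.

A \emph{descent} of length $d\ge0$ is a sequence $(i_0,i_1,\dots,i_d)$ in $C$ with $i_0=0$ and no two equal consecutive entries, whose \emph{level}
\[
y=y^*-\sum_{s=1}^d\ee_{i_s}
\]
satisfies $y_i\ge-k_i$ for all $i\in C$. There are finitely many descents. To each we attach the measure under which $o=i_d$ and the profile $a_C$ has weight $\prod_{i\in C}\pi^i_{y_i}(a_i)$. Let $\nu$ be the sum of these measures. It is nonzero.

\emph{Step 3: The measure $\nu$ is neutral.} Fix $i\in C$ and all actions $a_{-i}$. Let $u$ be the column vector $(u_i(G_C,t,a_{-i}))_t$, which does not depend on $o$. A descent with level $y$ contributes
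\[
\Big(\prod_{j\in C\setminus\{i\}}\pi^j_{y_j}(a_j)\Big)\,\pi^i_{y_i}Q\,u
\]
to the integral of $i$'s term in \eqref{eq:dual}. Here $Q=U_i$ if the descent ends in $i$, and $Q=D_i$ otherwise.

Pair each descent that does not end in $i$ and has $y_i>-k_i$ with the descent obtained by appending $i$. The two have the same levels for all $j\ne i$, so their contributions cancel by the middle equation of \eqref{eq:ladder}. Every descent of positive length that ends in $i$ lies in exactly one such pair.

Two kinds of descent remain. Those that do not end in $i$ and have $y_i=-k_i$ contribute zero by the first equation of \eqref{eq:ladder}. When $i=0$ there is also the descent of length zero. It has $y_0=m=m_0$ and contributes zero by the last equation.

\emph{Step 4: Counting.} There are at most $m^d$ descents of length $d$, with $0^0=1$. The entries of their levels sum to $2m-d$. The total mass of $\nu$ is thus at most
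\[
\sum_{d\ge0}m^d\Lambda^{2m-d}\le\frac{\Lambda^{2m}}{1-q/\Lambda}.
\]
For each ordering $(j_1,\dots,j_m)$ of $\{1,\dots,m\}$, the sequence $(0,j_1,0,j_2,0,\dots,j_m,0)$ is a descent with level $y=0$. Each of these $m!$ descents puts weight at least $v^{m+1}$ on the profile in which all of $C$ waits. After normalizing $\nu$, we have
\[
P\ge m!\,v^{m+1}(1-q/\Lambda)\Lambda^{-2m}.
\]
Since $n-|C|=\Delta-m\ge\Delta-q$, Lemma \ref{le:core} gives \eqref{eq:key}.
\end{proof}

\subsection{Proofs of Theorem \ref{th:main} and the Corollaries}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Part (i).} Fix $q$. For any fixed $\gamma>1$, the choice $\lambda=\gamma x_q$ satisfies the hypotheses of Theorem \ref{th:upper}(ii) for large $\Delta$, because $M\to1$ and $x_q/\ell\to\infty$. Hence $\limsup\rho_q(\Delta)/x_q\le1$.

Now fix $\gamma\in(0,1)$. Suppose that for arbitrarily large $\Delta$ some program has guarantee at most $\rho=\gamma x_q$. Take $\Lambda=x_q$. Since $x_q\to\infty$ and $x_q=O(\Delta^{1/3})$, the quantities $\xi$, $q/\Lambda$ and $(q+\rho)/\Delta$ tend to zero, and Lemma \ref{le:hubs} applies. If $m=q$, then \eqref{eq:key} reads
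\[
(1-o(1))\,q!\,\Delta\le c\gamma x_q^{2q+1}=\gamma\,q!\,\Delta .
\]
If $m<q$, the left side of \eqref{eq:key} is at least $((1-\gamma)^q-o(1))\Delta$, while the right side is at most $cx_q^{2q-1}=o(\Delta)$. Both cases are impossible for large $\Delta$. Hence $\liminf\rho_q(\Delta)/x_q\ge1$.

\emph{Part (ii).} For the upper bound, apply Theorem \ref{th:upper}(ii) with $\lambda=\max\{ex_q,\ell\}$, using $M\le e^{2q}$.

Lemma \ref{le:log} gives $\rho_q(\Delta)\ge\ell$. It remains to rule out a guarantee of at most $\rho=x_q/8$ when $x_q/8>\ell$. In that case $\rho>q$. Since $q!\le q^q$ and $q\le\ell$, we have $x_q\le\sqrt\ell\,(\Delta/c)^{1/3}$. So for $\Delta$ above a threshold that depends only on $c$, we have $\xi\le1/8$, $q+\rho\le\Delta/3$ and $q+1\le n/2$.

Apply Lemma \ref{le:hubs} with $\Lambda=4\rho$. Then $v\ge1/2$ and $(1-q/\Lambda)(\Delta-q-\rho)\ge\Delta/2$, so \eqref{eq:key} gives
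\[
\frac\Delta c\le4\rho\,\frac{(32\rho^2)^m}{m!}\le4\rho\,\frac{(32\rho^2)^q}{q!}<\frac{(8\rho)^{2q+1}}{q!}=\frac\Delta c .
\]
The second inequality uses $m\le q\le32\rho^2$. This is a contradiction.

\emph{Part (iii).} The lower bound is Lemma \ref{le:log}. For the upper bound, take $\lambda=\ell$ in Theorem \ref{th:upper}(ii). Then $2q\ge\lambda$, so $M=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:eff}]
By Theorem \ref{th:upper}(i), the per capita loss is at most $(\lambda+2+1/c)\epsilon+\delta$. For fixed $q$ we have $\delta=O(\lambda^{-2q})$. For $q\ge\lambda/2$ we have $\delta=(\lambda+1)e^{-\lambda}$. Substitute the stated values of $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:size}]
For large $\Delta$ we have $q\le\ell$, and
\[
\ln x_q=\frac{\ln q!+\ell}{2q+1}=\Big(\frac12+\frac1{2\kappa}+o(1)\Big)\ln\ln\Delta .
\]
Thus $x_q/\ell\to0$ if $\kappa>1$, and $x_q/\ell\to\infty$ if $\kappa<1$. Apply Theorem \ref{th:main}(ii).
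\end{proof}

\begin{proof}[Proof of Corollary \ref{co:profit}]
Profit and consumer payoffs add up to total surplus, so $n-\Pi=\E\,\Loss+\sum_i\E\,u_i$. Also $n-\Pi^*=\Loss^*$. In any equilibrium of a voluntary program $\E\,u_i\ge0$, and the lower bounds carry over.

In a tiered program, Lemma \ref{le:phi} gives $R_i\le q$, so $u_i\le\sigma(1+q\Delta)$ by \eqref{eq:u}. With \eqref{eq:floor}, this yields
\[
\frac{n-\Pi}{n-\Pi^*}\le\frac{\E\,\Loss}{\Loss^*}+\frac{\sigma(1+q\Delta)(\Delta+1)}{c}.
\]
The last term tends to zero with $\sigma$, uniformly over environments.
\end{proof}

\end{document}
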